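\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\var}{var}

\begin{document}
\title{Limits of Index Policies for the Mean-Variance Trade-Off of Inter-delivery Times over Highly Reliable Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor that feeds a control loop over a wireless channel needs one packet delivered per sampling period, so both the mean and the variance of its inter-delivery times matter. Singh, Guo and Kumar proposed to trade these off with a Whittle index policy. We ask how close to optimal any choice of indices can come.

We consider one channel shared by a best-effort client and $N$ sensors with integer target periods and loss probability $\delta$. The jitter of a sensor is the mean-square deviation of its inter-delivery times from the target. Each index is a function of the client's time since its last delivery, the best-effort index is nondecreasing, and ties are broken in a fixed order.

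We construct systems in which, for all small $\delta$, a simple policy gives every sensor jitter at most $3\delta$, while every index policy has total jitter at least $2^N\delta/50$. Conversely, if the periods admit a collision-free periodic schedule, a suitably initialized index policy attains $2^{O(N^2\log N)}\delta$ for small $\delta$. This requires non-monotone indices. For nondecreasing indices, which include the Whittle indices under every tuning, the loss is unbounded already with eleven sensors. Finally, on a lossless channel, keeping all other sensors periodic can force an index policy to give one sensor jitter $\Omega(N^{2/3})$ where $O(1)$ is achievable.
\end{abstract}

\section{Introduction}
Throughput measures the mean of the inter-delivery times of a client, and service regularity measures their variance. Singh, Guo and Kumar~\cite{sgk} model the trade-off between the two as a restless bandit and derive its Whittle indices. They show that the resulting policy is optimal for identical clients, and find it nearly optimal in simulations with two clients. One may hope that these indices, or better ones, come within a constant factor of the least variance compatible with given means.

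We show that this hope fails on highly reliable channels. We consider $N$ sensors with integer target periods and a common loss probability $\delta$, sharing one channel with a best-effort client. We allow arbitrary sensor indices, tailored to the whole system and to $\delta$, and any initial state. We require only that the best-effort index be nondecreasing and that ties be broken in a fixed order. Performance is measured by the jitter $J_i$, which is essentially the variance plus the squared error in the mean.

Our results are as follows. The first three hold for all sufficiently small $\delta$.
\begin{itemize}
\item There are systems in which some policy has $J_i\le3\delta$ for all $i$, but every index policy has $\sum_iJ_i\ge 2^N\delta/50$ (Theorem~\ref{t:exp}).
\item There are systems of eleven sensors, with periods of order $M$, in which $J_i\le3\delta$ is achievable but all nondecreasing indices give $\sum_iJ_i=\Omega(M^{1/3}\delta)$ (Theorem~\ref{t:mono}). This covers every parameter choice in~\cite{sgk}.
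\item Whenever the periods admit a collision-free periodic schedule, a suitably initialized non-monotone index policy has $J_i\le2^{O(N^2\log N)}\delta$. On a class containing the first example the bound is $2^{O(N\log N)}\delta$, so there the exponent is determined up to a logarithmic factor (Theorem~\ref{t:up}).
\item For $\delta=0$ there are systems in which one sensor can have jitter at most $9$ while the others have none. An index policy that keeps the others periodic gives that sensor jitter $\Omega(N^{2/3})$ (Theorem~\ref{t:look}).
\end{itemize}
Two mechanisms are responsible. After a retransmission, a sensor's index has no record of the slot that the sensor should return to. Also, the comparison of two indices cannot depend on the fact that a third client will soon need the channel.

\section{Related Works}
Time since last service is used to improve regularity in~\cite{lle}. Reference~\cite{kadota} gives performance guarantees for Whittle's policy~\cite{whittle} and other simple policies for age of information, and~\cite{bbns} gives constant-factor approximations for the related maintenance problem. These guarantees concern the mean age. That quantity is about $\bar D/2+\var(D)/(2\bar D)$, so approximating it does not approximate the variance. For two clients, simple policies are known to be optimal on reliable channels~\cite{tm} and, under a risk-sensitive cost, in the high-reliability limit~\cite{gskn}. We use the same limit.

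Whittle's policy can fail to be asymptotically optimal~\cite{ww}, and can be arbitrarily bad on specially designed indexable arms~\cite{ghosh}. These results concern one particular index. Closest in spirit to ours is~\cite{jj}, which shows that no index is exactly optimal for sequencing appointments. We know of no earlier unbounded gap that holds against all choices of indices in the model of~\cite{sgk}. Hardness results for restless bandits~\cite{pt} and pinwheel scheduling~\cite{km,fotakis} concern other problems, and do not directly limit indices chosen with unlimited computation.

We borrow from periodic scheduling the use of common factors and the Chinese Remainder Theorem (CRT) to force clients into residue classes; see~\cite{bbns} and the account in~\cite{km} of a reduction by Mok et al. The moduli in Theorem~\ref{t:exp} form a classical exact covering system. Reaching a collision-free schedule by backing off, as in Theorem~\ref{t:up}, is familiar from medium access control~\cite{fang}.

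\section{System Model}
We use the model of~\cite{sgk} with one channel. In each slot exactly one of the clients $0,1,\ldots,N$ is scheduled. Clients $1,\ldots,N$ are \emph{sensors}. Each transmission of a sensor fails independently with probability $\delta$. Client $0$ carries best-effort traffic and never fails, so serving it also models idling.

The \emph{age} $a_i(t)\ge1$ is $t$ minus the slot of the last delivery of client $i$. The state used in~\cite{sgk} is $s_i=a_i-1$. Sensor $i$ has an integer target period $m_i\ge2$, and is \emph{due} when $a_i=m_i$.

We \emph{charge} sensor $i$ the amount $(m_i-a_i)^2$ when it is delivered at an age $a_i<m_i$. We charge it $2(a_i-m_i)+1$ in each slot in which $a_i\ge m_i$ and it is not delivered. An inter-delivery time $D$ thus costs $(D-m_i)^2$ in total. The \emph{jitter} is
\begin{align*}
J_i=\limsup_{T\to\infty}\frac{m_i}{T}\,\mathbb E[\text{charge to $i$ in the first $T$ slots}].
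\end{align*}
In steady state, with mean inter-delivery time $\bar D_i$,
\begin{align*}
J_i=\frac{m_i}{\bar D_i}\left(\var(D_i)+(\bar D_i-m_i)^2\right).
\end{align*}
If $b=|\bar D_i-m_i|\le1/2$, integrality gives $\var(D_i)\ge b(1-b)\ge b^2$, and so $\var(D_i)\ge J_i/3$. Our lower bounds therefore apply to the variance itself whenever the means are within half a slot of their targets.

Jitter is also what the Markov decision process of~\cite{sgk} optimizes. Its reward per slot is $\sum_iR_i(\theta_i\mathbf 1\{s_i=0\}-s_i)$. For a large constant $\theta$, take $R_i=1$ and $\theta_i=\theta-m_i^2/2$ for the sensors, and $R_0\theta_0=(1-\delta)\theta$. An inter-delivery time $D$ of sensor $i$ earns
\begin{align*}
\theta_i-\tfrac12D(D-1)=\theta-(m_i-\tfrac12)D-\tfrac12(D-m_i)^2 .
\end{align*}
The steady-state reward is then a constant minus $\frac12\sum_iJ_i/m_i$ minus $R_0\mathbb E s_0$, and $R_0$ may be taken arbitrarily small.

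A \emph{perfect schedule} is a family of pairwise disjoint progressions $x_i+m_i\mathbb Z$. Their slots are \emph{reserved} for the respective sensors, and all other slots go to client $0$. Disjointness means
\begin{align}\label{e:gcd}
x_i\not\equiv x_j \pmod{\gcd(m_i,m_j)}\qquad(i\ne j).
\end{align}
A vector of ages is \emph{perfect} if it occurs in a perfect schedule.

\section{Index Policies}
An \emph{index policy} is given by real functions $W_0,\ldots,W_N$, with $W_0$ nondecreasing. It schedules the client with the largest $W_i(a_i(t))$, breaking ties by a fixed order of the clients. It is \emph{monotone} if every $W_i$ is nondecreasing. The average-reward indices of~\cite{sgk} are increasing quadratics, so that policy is monotone for all $R_i>0$ and all $\theta_i$.

We \emph{rank} the sensors by $W_i(m_i)$, with the same tie-breaking. Of two sensors due in the same slot, the higher-ranked one is preferred. All lower bounds below hold for every initial state, and the meaning of ``small $\delta$'' depends only on the periods.

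\section{Index Policies Can Be Exponentially Suboptimal}
Let $N\ge3$. Fix positive integers $c_1=2,c_2,\ldots,c_N$, called \emph{cores}, for which some residue classes $x_i+c_i\mathbb Z$ partition $\mathbb Z$. Such a partition is a \emph{placement}. Let $C=\lcm(c_1,\ldots,c_N)$, and take integers $B\ge2$ and
\begin{align}\label{e:M}
M\ge400(NBC)^3 .
\end{align}
By Chebyshev's estimates there are distinct primes $q_i$ with
\begin{align*}
m_i:=c_iq_i\in[M,2M].
\end{align*}
These primes exceed $C$, so $\gcd(m_i,m_j)=\gcd(c_i,c_j)$. Since $\sum_i1/c_i=1$, it follows from~\eqref{e:gcd} that offsets $x_i$ give a perfect schedule exactly when they give a placement. In a perfect schedule no other sensor uses the parity of sensor $1$. Hence at most three consecutive slots are reserved.

Write $Q=\lcm(m_1,\ldots,m_N)$. Let $\rho$ be the upper limit of the expected total charge per slot, so that $\sum_iJ_i\ge M\rho$.

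\begin{lemma}\label{l:good}
For small $\delta$, some policy has $J_i\le3\delta$ for every sensor.
\end{lemma}
\begin{IEEEproof}
Follow a fixed perfect schedule. A sensor that fails in its reserved slot retries once, in the next unreserved slot. If several sensors want that slot, the earliest gets it.

A retry is at most three slots late. It is exactly one slot late except at a fraction at most $\sum_j1/q_j\le1/400$ of the sensor's reserved slots. Deliveries in consecutive periods, late by $d$ and $d'$, cost $(d-d')^2\le d^2+d'^2$. Such inter-delivery times contribute at most $2(1+8/400)\delta$ to $J_i$. The probability that $u\ge1$ given consecutive periods have no delivery is at most $3\delta^{u+1}$. The remaining inter-delivery times therefore contribute $O(M^2\delta^2)$.
\end{IEEEproof}

\begin{lemma}\label{l:punct}
Let $\delta\le1/2$. An index policy with $\rho<2^{-3Q}/(3Q)$ has the following properties after the first slot.
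\begin{enumerate}
\item No sensor is scheduled before it is due.
\item A due sensor is preferred to client $0$ whenever $a_0\le2$.
\item From any perfect state, the policy follows the corresponding perfect schedule until a failure occurs.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
A window of $3Q$ slots has no failure with probability at least $2^{-3Q}$. Nonzero charges are at least $1$. So, with positive probability, some such window has neither a failure nor a charge. In that window the policy follows a perfect schedule, and we read off comparisons of indices from it.

Let $1\le a<m_i$. By the CRT the middle third of the window has a slot $t$ with $a_i(t)=a$ such that none of $t-2,t-1,t$ is reserved for another sensor. Client $0$ wins slot $t$. Its age there is $1$ if $a\ge2$, and $2$ if $a=1$. In each case this is the least age compatible with $a_i=a$. As $W_0$ is nondecreasing, the first statement follows.

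Since the classes $x_j+c_j\mathbb Z$ partition $\mathbb Z$, the CRT gives a slot $t$ reserved for sensor $1$ with $t-1$ also reserved. Sensor $1$ wins it against $a_0=2$. For $i\ne1$ we have $c_i>2$. Thus $x_i-1$ lies in the class of sensor $1$, and $x_i-2$ in the class of a third sensor. The CRT gives a slot $t$ reserved for $i$ with both $t-1$ and $t-2$ reserved, and $i$ wins it against $a_0=3$.

These are the largest values of $a_0$ that the respective sensors can meet, when due, in any perfect schedule. Monotonicity of $W_0$ now gives the second and third statements.
\end{IEEEproof}

For such a policy every failure is charged. Moreover, after $8M^2$ slots without a charge the state is perfect. Indeed, during those slots the sensors follow progressions, and two progressions that intersect do so at least once in every $4M^2$ slots.

Put $L=9BM^2$. In a given perfect schedule, call a reserved slot $t$ \emph{crowded} if either
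\begin{itemize}
\item another reserved slot lies within distance $3B$ of $t$, or
\item some interval of $3B$ slots meeting $[t,t+L]$ contains three reserved slots.
\end{itemize}
A failure is \emph{clean} if it occurs in a perfect state, in a slot $t$ that is not crowded, and no other failure occurs in $[t,t+L]$. Its \emph{cost} is the total charge in $[t,t+L]$.

\begin{lemma}\label{l:crowd}
In every perfect schedule, at most half of the reserved slots of each sensor are crowded.
\end{lemma}
\begin{IEEEproof}
Fix sensor $i$. Since $q_j\ge M/C$, the first condition holds for a fraction at most $7NBC/M$ of its slots.

Three reserved slots in an interval of $3B$ slots belong to distinct sensors. There are at most $9N^3B^2$ choices of these sensors and their offsets. Each choice occurs with density at most $(C/M)^3$. Each occurrence crowds at most $(L+6B)/M+1\le10BM$ slots of sensor $i$, whose slots have density at least $1/(2M)$. The second condition thus holds for a fraction at most $180(NBC)^3/M$. Now use~\eqref{e:M}.
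\end{IEEEproof}

\begin{lemma}\label{l:push}
Suppose the policy has the properties in Lemma~\ref{l:punct}, and sensor $i$ has a clean failure in slot $t$ of cost less than $B$. Then the following hold in $[t,t+L]$.
\begin{enumerate}
\item The final state is perfect.
\item Apart from the failure, a sensor misses its due slot only if a higher-ranked sensor is due in the same slot.
\item No sensor ranked above $i$ is delayed.
\item If the policy is monotone, every delay is one slot.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Fewer than $B$ slots are charged, so some $8M^2$ consecutive slots are not. The state then becomes perfect and stays so. This proves the first statement.

No delivery is early and the delays add up to less than $B$. So each packet becomes due, and is delivered, fewer than $B$ slots after the slot reserved for it in the original schedule.

Suppose sensor $j$ misses its due slot $s$, other than through the failure. By Lemma~\ref{l:punct}, either another sensor $l$ is scheduled in $s$, or $a_0(s)\ge3$, in which case $s-2$ and $s-1$ both went to sensors. None of these attempts is for the packet that failed, since otherwise a reserved slot of $j$ would lie within $3B$ of $t$.

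The second alternative therefore involves three distinct packets whose reserved slots lie in $[s-2B-1,s]$. This is excluded because $t$ is not crowded. In the first alternative, suppose $l$ was due in a slot $s'<s$. The same reasoning, applied to $l$, gives a third packet attempted in $s'$ or $s'-1$. Again three reserved slots lie in $[s-2B-1,s]$. Hence $l$ is due in $s$ and outranks $j$, which proves the second statement.

Consider the first delay of a sensor ranked above $i$. It requires two such sensors to be due together. Both are still on their original, disjoint progressions, so this is impossible.

Finally, let $j$ miss its due slot $s$, now including the failure. As $t$ is not crowded, slot $s-1$ went to client $0$, and no other sensor is due or overdue in $s+1$. Thus $a_0(s+1)=2$. If $W_j$ is nondecreasing, $j$ wins slot $s+1$ by Lemma~\ref{l:punct}.
\end{IEEEproof}

\begin{lemma}\label{l:rate}
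Fix $h\ge1$. Consider an index policy for which the properties in Lemma~\ref{l:punct} imply the following: from every perfect state one can prescribe, one after another, at most $h$ sensors, so that if the next failures are clean failures of these sensors, one of them costs at least $B$. Then, for small $\delta$,
\begin{align*}
\sum_iJ_i\ge\frac{2NB\delta}{5(h+1)(5N)^h}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
We may assume $\rho\le B\delta$, so Lemma~\ref{l:punct} applies for small $\delta$. Let $G$ be the total charge in the first $T$ slots. Each sensor has at least $(T-G)/(2M)-1$ deliveries in them, and at most $8M^2(G+2)$ of them have an imperfect state. Each attempt fails with conditional probability $\delta$. For small $\delta$ and large $T$, the expected number of failures in perfect states is therefore at least $2N\delta T/(5M)$.

From a perfect state, the number of sensor attempts up to the next failure is geometric. As $\delta\to0$, the position of that failure modulo $Q$ becomes uniform over the reserved slots. Each sensor owns a fraction at least $1/(2N)$ of these. A further failure within $L$ slots has probability at most $L\delta$. By Lemma~\ref{l:crowd}, the next failure is a clean failure of a prescribed sensor with probability at least $1/(5N)$.

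Start a trial whenever the state is perfect and no trial is running. The trial succeeds at the end of the window of a prescribed clean failure of cost at least $B$. It is abandoned at a failure that is not the prescribed one, is crowded, or falls in the window of the trial's previous failure.

Each trial contains at most $h+1$ failures and succeeds with conditional probability at least $(5N)^{-h}$. Every failure in a perfect state belongs to a trial, and trials are disjoint in time. Hence
\begin{align*}
\rho\ge\frac{B}{(5N)^h}\cdot\frac{1}{h+1}\cdot\frac{2N\delta}{5M},
\end{align*}
which gives the claim.
\end{IEEEproof}

\begin{theorem}\label{t:exp}
For every $N\ge3$ there are periods $m_1,\ldots,m_N$ of $O(N)$ bits, within a factor two of each other, such that for all small $\delta>0$ some policy has $J_i\le3\delta$ for every $i$, while every index policy has
\begin{align*}
\sum_{i=1}^NJ_i\ge\frac{2^N}{50}\,\delta .
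\end{align*}
\end{theorem}
\begin{IEEEproof}
Take the cores $2,4,\ldots,2^{N-2},2^{N-1},2^{N-1}$, take $B=2^{N-1}$, and take equality in~\eqref{e:M}. The upper bound is Lemma~\ref{l:good}.

By induction, disjoint classes modulo $2,4,\ldots,2^{l}$ leave exactly one class modulo $2^l$ uncovered. Hence placements exist, and every placement satisfies
\begin{align}\label{e:half}
x_N-x_{N-1}\equiv2^{N-2}\pmod{2^{N-1}}.
\end{align}
Let $i$ be the lower-ranked of sensors $N-1$ and $N$. Suppose a clean failure of $i$ costs less than $B$. By Lemma~\ref{l:push} the system returns to a perfect state, and the other of the two sensors is not delayed. Sensor $i$ is delayed at least once and is never early. By~\eqref{e:half} its total delay is a positive multiple of $2^{N-1}=B$. This contradicts the bound on the cost. So Lemma~\ref{l:rate} applies with $h=1$, and gives $\sum_iJ_i\ge B\delta/25$.
\end{IEEEproof}

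\section{Monotone Index Policies Have Unbounded Loss}
A monotone policy with low jitter retries a lost packet in the next slot. Successive losses can then move the highest-ranked sensors into positions that leave no room for the others.

\begin{theorem}\label{t:mono}
There is an absolute constant $\gamma>0$ with the following property. For every large $M$ there are eleven periods in $[M,2M]$ such that, for all small $\delta>0$, some policy has $J_i\le3\delta$ for every $i$, while every monotone index policy has
\begin{align*}
\sum_{i=1}^{11}J_i\ge\gamma M^{1/3}\delta .
\end{align*}
\end{theorem}
\begin{IEEEproof}
Take one core $2$, four cores $16$ and six cores $24$. Let $B$ be the largest integer allowed by~\eqref{e:M}, so $B=\Theta(M^{1/3})$.

In a placement, sensor $1$ takes one parity and leaves four classes modulo $8$. Since $\gcd(16,24)=8$, such a class cannot hold sensors of both remaining types. It has room for two sensors of core $16$ or three of core $24$. So placements exist, and in every placement each type uses exactly two classes modulo $8$. The upper bound is again Lemma~\ref{l:good}.

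Fix a monotone policy. Let $H$ be the shortest top segment of its ranking that contains three sensors of the same core. Give these three the targets $z_i=0,2,4$. The segment has at most two sensors of the other large core, and we give them targets $6$ and $14$. If sensor $1$ is in $H$, give it target $1$. The classes $z_i+c_i\mathbb Z$, $i\in H$, are disjoint. They extend to no placement, since one type uses three classes modulo $8$.

In a perfect state, prescribe the highest-ranked $i\in H$ with $x_i\not\equiv z_i\pmod{c_i}$. Such an $i$ always exists. Suppose its clean failure costs less than $B$. By Lemma~\ref{l:push}, the sensors above $i$ stay on their targets, and $x_i$ advances in steps of one. Each step after the first requires a collision with a higher-ranked sensor, which cannot happen when $x_i\equiv z_i$. Thus $x_i$ moves strictly closer to $z_i$, in the forward direction modulo $c_i$, and does not pass it.

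If all prescribed failures cost less than $B$, then after at most $\sum_ic_i=210$ of them a perfect state would have all of $H$ on target. This is impossible. Lemma~\ref{l:rate} applies with $h=210$.
\end{IEEEproof}

\section{Bounds for the Best Index Policy}
We now show that Theorem~\ref{t:mono} needs monotonicity. For periods that admit a perfect schedule, the loss of the best index policy is bounded in terms of $N$ alone.

\begin{theorem}\label{t:up}
Let $N\ge2$, and suppose that $m_1,\ldots,m_N$ admit a perfect schedule. There are an index policy and an initial state such that, for all small $\delta$,
\begin{align*}
J_i\le(2N)^{2N^2}\delta\qquad\text{for every }i.
\end{align*}
If $\gcd(m_i,m_j)$ is a power of two for all $i\neq j$, as in Theorem~\ref{t:exp}, the bound improves to $(2N)^{5N}\delta$.
\end{theorem}
\begin{IEEEproof}
Let $x_i$ be the offsets of a perfect schedule, and put $g_{ij}=\gcd(m_i,m_j)$. We first choose a back-off length $k$. Call a pair \emph{separated} if $x_i\not\equiv x_j\pmod{\gcd(k,g_{ij})}$, and put $d_{ij}=g_{ij}/\gcd(k,g_{ij})$.

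Start with $k=1$. While some unseparated pair has $d_{ij}<N$, replace $k$ by $kd_{ij}=\lcm(k,g_{ij})$. This separates the pair by~\eqref{e:gcd}, and separated pairs stay so. At the end $k\le N^{N(N-1)/2}$, and each unseparated pair has $d_{ij}\ge N$. If the $g_{ij}$ are powers of two, they take at most $N$ values, and each step raises $k$ to one of them. In that case $k\le N^N$.

Relabel so that $m_1\ge\cdots\ge m_N$. Set $W_0\equiv0$ and
\begin{align*}
W_i(a)=\begin{cases}N+1-i&\text{if }a\in\{m_i,m_i+k,m_i+2k,\ldots\},\\-1&\text{otherwise.}\end{cases}
\end{align*}
Start the sensors on the perfect schedule. A sensor \emph{bids} when its index is positive. A bid that does not end in a delivery is a \emph{move}. The slot $y_i$ of the next bid advances by $m_i$ after a delivery and by $k$ after a move. Hence $y_i\equiv x_i\pmod{\gcd(k,m_i)}$ always, and separated sensors never bid together.

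Consider a stretch in which sensors $1,\ldots,i-1$ do not move and $i$ does not fail. Each $j<i$ can collide with at most one of the offsets $y_i,y_i+k,\ldots,y_i+(N-1)k$, because the pair is separated or $d_{ij}\ge N$. So $i$ makes at most $N-1$ moves in the stretch.

In any interval of time, let $n_j$ count the moves of $j$, and let $F$ count the failures of sensors $1,\ldots,i$. We obtain $n_l\le N(1+F+\sum_{j<l}n_j)$ for $l\le i$. By induction,
\begin{align}\label{e:moves}
n_i\le\Lambda(1+F),\qquad\Lambda=(N+1)^N.
\end{align}

An inter-delivery time of $i$ containing $n$ moves costs $n^2k^2$. By~\eqref{e:moves}, those with $n\le3\Lambda$ cost at most $3\Lambda^2k^2(1+F)$ in the first $T$ slots. Each $j\le i$ has at most $T/m_i+1$ deliveries, so $\mathbb EF\le N(T/m_i+1)\delta/(1-\delta)$. The contribution to $J_i$ is at most $3N\Lambda^2k^2\delta/(1-\delta)$.

For $n>3\Lambda$, \eqref{e:moves} shows that $n$ moves need at least $u=n/\Lambda-1>2$ failures in the $nk$ slots starting at the due slot. This has conditional probability at most $(enk\delta/u)^u\le(5\Lambda k\delta)^u$. Summing over $n$, the contribution to $J_i$ is $O(\delta^2)$.

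Thus $J_i\le4N\Lambda^2k^2\delta$ for small $\delta$. Both claims follow from the bounds on $k$.
\end{IEEEproof}

\section{Suboptimality on a Lossless Channel}
So far all jitters have vanished with $\delta$. When no perfect schedule exists, the gap can be large in absolute terms, even without losses. The next proof does not use monotonicity of $W_0$.

\begin{theorem}\label{t:look}
Let $\delta=0$. For every large integer $v$ there are a system of $N=2v^3+v+2$ sensors, a sensor $X$ in it, and $\epsilon>0$ such that:
\begin{enumerate}
\item some policy has $J_X\le9$ and $J_i=0$ for all $i\ne X$;
\item every index policy with $J_i\le\epsilon$ for all $i\ne X$ has $J_X\ge v^2/3200$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Put $n=v^3+1$, $n'=n+v$ and $r=vn'+1$. Then $\gcd(nr,n')=1$ and $n^2/v^2\le r\le2v^4$. Take $n-1$ sensors of period $2n$, $n'-1$ sensors of period $2n'$, one sensor of period $2nr$, and $X$ with period $2n$.

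Suppose the sensors other than $X$ are exactly periodic. By~\eqref{e:gcd} the first two groups have opposite parities. They leave free one class modulo $2n$, called lane 1, and one class modulo $2n'$, called lane 2. The sensor of period $2nr$ must lie in lane 1, and it \emph{blocks} every $r$th slot of that lane.

The \emph{phase} of a lane-1 slot is its distance from the preceding lane-2 slot. From one lane-1 slot to the next it decreases by $2v$ modulo $2n'$, so it cycles through all $n'$ odd values. So do the phases of successive blocked slots, since $r\equiv1\pmod{n'}$.

A phase below $2v$ occurs at least once in every $\lceil n'/v\rceil$ slots of lane 1. Let $X$ use lane 1, but change to lane 2 at the last such phase before each blocked slot, and change back at the first one after it. At most $2\lceil n'/v\rceil+2$ inter-delivery times are affected, each by at most $2v$. The cost is at most $8vn'+16v^2\le9r$ per $r$ periods. This proves the first statement.

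For the second, take $\epsilon$ so small that at least half of the time is covered by disjoint groups of $n'$ consecutive \emph{rounds} in which the other sensors follow disjoint progressions. A round runs from one blocked slot to the next, both included. Call it \emph{cheap} if the inter-delivery intervals of $X$ that meet it cost less than $n^2/100$ in total.

Call an unblocked lane-1 slot \emph{regular} if its phase is below $2n$ and $X$ is delivered in it at age $2n$. Client $0$ was then served in the preceding lane-2 slot, so the phase determines both ages. Each free slot is decided by comparing $W_X$ with $W_0$. The phase of a regular slot therefore determines the evolution up to the next blocked slot.

We claim that $90\%$ of the lane-1 slots of a cheap round are regular. An interval with deviation $|\Delta|\ge v$ has length at most $3n\Delta^2/v^2$. Such intervals cover at most $1.5\%$ of the round. Every other interval either joins consecutive lane-1 slots, or changes lanes and has its lane-1 end within $3v$ of lane 2. Each phase occurs $v$ times among the unblocked slots of a round. So there are only $O(v^2)=o(r)$ such changes, and only $O(v^2)$ slots with phase above $2n$. The claim follows.

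Consequently the first half of a cheap round has two regular slots exactly $2nn'$ apart. From then on the evolution has period $2nn'$. The second half of the round shows that at least $3n'/4$ phases are regular in this periodic pattern. The patterns of any two cheap rounds share a regular phase, and hence coincide.

So there is one set $S$ of at least $3n'/4$ phases with this property: if a cheap round ends at a phase in $S$, then $X$ is due in the final blocked slot. If that phase is also at most $n'$, then $X$ must wait at least $n$ slots, and the round is not cheap after all. At least $n'/4$ phases meet both conditions. Hence at least a quarter of the rounds in each group are not cheap.

An interval meets at most two rounds, or else costs more than $n^2$ for each round that it meets. Each round that is not cheap thus accounts for a cost of at least $n^2/200$. We conclude that $J_X\ge n^2/(1600r)\ge v^2/3200$.
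\end{IEEEproof}

\section{Concluding Remarks}
On highly reliable channels, retuning the indices of~\cite{sgk} cannot bring the variance within a constant factor of optimal at prescribed integer periods. Replacing them by arbitrary sensor indices still leaves a loss exponential in $N$.

The examples are worst cases. They rely on the exact arithmetic of the periods, and we have not optimized how small $\delta$ must be. The lower bounds do not cover random tie-breaking, or indices that use more than the client's own age. For general periods admitting a perfect schedule, the correct exponent between $N$ and $N^2\log N$ remains open.

\begin{thebibliography}{99}
\bibitem{sgk} R. Singh, X. Guo and P. R. Kumar, ``Index policies for optimal mean-variance trade-off of inter-delivery times in real-time sensor networks,'' in \emph{Proc. IEEE INFOCOM}, 2015, arXiv:1501.06446.
\bibitem{lle} B. Li, R. Li and A. Eryilmaz, ``Throughput-optimal scheduling design with regular service guarantees in wireless networks,'' arXiv:1405.0625, 2014.
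\bibitem{kadota} I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh and E. Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' arXiv:1801.01803, 2018.
\bibitem{whittle} P. Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol. 25A, 1988.
\bibitem{bbns} A. Bar-Noy, R. Bhatia, J. Naor and B. Schieber, ``Minimizing service and operation costs of periodic scheduling,'' \emph{Math. Oper. Res.}, vol. 27, 2002.
\bibitem{tm} V. Tripathi and E. Modiano, ``A Whittle index approach to minimizing functions of age of information,'' arXiv:1908.10438, 2019.
\bibitem{gskn} X. Guo, R. Singh, P. R. Kumar and Z. Niu, ``A high reliability asymptotic approach for packet inter-delivery time optimization in cyber-physical systems,'' arXiv:1504.03076, 2015.
\bibitem{ww} R. R. Weber and G. Weiss, ``On an index policy for restless bandits,'' \emph{J. Appl. Probab.}, vol. 27, 1990.
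\bibitem{ghosh} A. Ghosh, D. Nagaraj, M. Jain and M. Tambe, ``Indexability is not enough for Whittle: Improved, near-optimal algorithms for restless bandits,'' arXiv:2211.00112, 2022.
\bibitem{jj} M. Jafarnia-Jahromi and R. Jain, ``Non-indexability of the stochastic appointment scheduling problem,'' arXiv:1708.06398, 2017.
\bibitem{pt} C. H. Papadimitriou and J. N. Tsitsiklis, ``The complexity of optimal queuing network control,'' \emph{Math. Oper. Res.}, vol. 24, 1999.
\bibitem{km} R. Kleinberg and A. Mishra, ``NP-hardness and a PTAS for the pinwheel problem,'' arXiv:2604.13974, 2026.
\bibitem{fotakis} D. Fotakis, S. Kanellopoulos, G. Mitropoulos, A. Pagourtzis, C. Papadimitriou, C. Pergaminelis and T. Tolias, ``Pinwheel scheduling is PSPACE-complete,'' arXiv:2611.34869, 2026.
\bibitem{fang} M. Fang, D. Malone, K. R. Duffy and D. J. Leith, ``Decentralised learning MACs for collision-free access in WLANs,'' \emph{Wireless Networks}, vol. 19, 2013.
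\end{thebibliography}
\end{document}
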